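# Maximum Entropy ε-Correlated Equilibria of Polymatrix Games Beyond Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Ortiz, Schapire and Kakade gave gradient algorithms that converge to the maximum entropy $\varepsilon$-correlated equilibrium (Maxent CE) of a game. Their iterations are efficient for normal-form games and for graphical games of bounded tree-width. We give a randomized gradient algorithm that computes the Maxent CE and samples from it in polynomial time on a class of networks of linear tree-width, including dense graphs and Ramanujan graphs of suitable degree $n^{o(1)}$. It applies, for fixed $\varepsilon>0$ and a fixed number of actions, to normalized $n$-player polymatrix games with arbitrary payoff tables. The weight matrix must be within operator norm $\exp(-\sqrt{\kappa\ln n})$ of a matrix with entries $O(1/n)$, for a constant $\kappa>\frac12\ln\frac2\varepsilon$. This condition is nearly sharp. For small fixed $\varepsilon$ and $\kappa<\frac12\ln\frac1{64\varepsilon}$, no polynomial-time sampler exists unless NP = RP.

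## 1 INTRODUCTION

In many multi-agent systems, each agent deals with a large number of others and no single partner matters much. The network of such a system is far from a tree. A mediator who wants to coordinate the agents therefore cannot rely on the dynamic programming that makes tree-like games tractable.

The natural solution concept for a mediator is the correlated equilibrium (CE) of Aumann [1974]. A game usually has many, and Ortiz, Schapire and Kakade [2007] proposed selecting the one of largest entropy. Their main theorem states that two gradient algorithms converge to it. The theorem holds in every game once the incentive constraints are given a slack $\varepsilon>0$, and this is the version we study. Each iteration requires inference in a Markov random field. This takes polynomial time for normal-form games and for neighborhood graphs of bounded tree-width. For other graphs they suggest Gibbs sampling, without a bound on the running time.

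In this paper we obtain a polynomial total running time for polymatrix games on dense and strongly expanding networks, with $\varepsilon$ and the number of actions fixed. The guarantee is on the whole joint distribution, in relative entropy and in total variation. The key fact is specific to games: the Lagrange multipliers of a player can be large only if those of the players it influences are large. On a good expander this prevents large multipliers, and the random field then has only a bounded number of strong directions.

We also determine how much expansion is needed. Multipliers can be amplified along a tree of weak interactions, at nearly the rate our inequality permits. This gives a hardness result whose threshold agrees with that of the algorithm, including the leading constant as $\varepsilon\to0$.

## 2 PRELIMINARIES

There are $n\ge2$ players, each with at most $m$ actions, where $m\ge2$. Player $i$ receives $M_i(a)\in[0,2]$ at the joint action $a$. For distinct actions $b,b'$ of player $i$, let
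$$G_{i,b,b'}(a)=\mathbf 1\{a_i=b\}\,\big(M_i(b',a_{-i})-M_i(a)\big).$$
These numbers form a vector $G(a)$. The *regret vector* of a joint mixed strategy $P$ is $R(P)=\mathbb E_P\,G(a)$.

Fix $\varepsilon\in(0,1]$. As in Ortiz et al. [2007], $P$ is an *$\varepsilon$-CE* if every coordinate of $R(P)$ is at most $\varepsilon$. Throughout, the *Maxent CE* $P^*$ is the $\varepsilon$-CE of largest Shannon entropy $H$. An algorithm *implements $P^*$ to accuracy $\delta$* if it outputs a joint action whose law is within total variation distance $\delta$ of $P^*$.

For $\lambda\ge0$ define
$$P_\lambda(a)=\frac{e^{-\langle\lambda,G(a)\rangle}}{Z(\lambda)},\qquad f(\lambda)=\ln Z(\lambda)+\varepsilon\|\lambda\|_1 .$$
An exact CE mixed with a little of the uniform distribution is strictly feasible. By convex duality, $P^*=P_{\lambda^*}$ for some $\lambda^*\ge0$, every constraint with a positive multiplier is tight, and $f(\lambda^*)=H(P^*)$. Expanding the two relative entropies gives, for all $\lambda\ge0$ and all $P$,
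$$\mathrm{KL}(P^*\|P_\lambda)\le f(\lambda)-f(\lambda^*),\tag{1}$$
$$0\le \mathrm{KL}(P\|P^*)=H(P^*)-H(P)+\langle\lambda^*,R(P)-R(P^*)\rangle.\tag{2}$$

An *influence matrix* is a nonnegative matrix $W$ with zero diagonal such that, for $j\ne i$, changing $a_i$ alone changes $M_j$ by at most $W_{ji}$. Every game has one.

A *normalized polymatrix game* has payoffs
$$M_i(a)=M_{ii}(a_i)+\sum_{j\ne i}W_{ij}M_{ij}(a_i,a_j).$$
Here all tables have entries in $[0,1]$, and $W$ is symmetric and nonnegative, with zero diagonal and row sums at most $1$. This $W$ is an influence matrix. No relation between $M_{ij}$ and $M_{ji}$ is assumed.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $C\ge1$ and $\eta\ge0$, a normalized polymatrix game is *$(C,\eta)$-diffuse* if
$$W=L+E,\qquad L\text{ symmetric},\quad |L_{ij}|\le C/n,\quad \|E\|\le\eta .$$
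The algorithm is given $C$ and $\eta$, but not $L$.

For example, suppose each player averages its payoffs over its neighbors in a $D$-regular graph. If $D\ge n/C$, the game is $(C,0)$-diffuse. If the graph is a non-bipartite Ramanujan graph, taking $L_{ij}=1/n$ shows that the game is $(1,2/\sqrt D)$-diffuse. Both kinds of graph have tree-width $\Omega(n)$.

Running times count real arithmetic operations, elementary functions and random draws. We treat diagonalization of a symmetric matrix and projection onto an explicit polytope as polynomial-time primitives.

## 3 MAXENT CE IN LARGE NETWORKS

This section states the results. Sections 4 and 5 contain the proofs.

### 3.1 THE SIZE OF THE PARAMETERS

Call $\Lambda_i=\sum_{b,b'}\lambda_{i,b,b'}$ the *price* of player $i$.

**Proposition 1 (Price Inequalities)** *In every game with influence matrix $W$, the prices of $\lambda^*$ satisfy*
$$\varepsilon\sum_i\Lambda_i\le n\ln m,\qquad\quad \varepsilon\Lambda_i\le\ln m+2\sum_{j}W_{ji}\Lambda_j\quad\text{for all } i.\tag{3}$$

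The first inequality is the usual consequence of strict feasibility. It allows a single price of order $n$. The second uses the fact that a player can remove its own regret at an entropy cost of at most $\ln m$.

Let $\mathcal K$ be the polytope of all $\lambda\ge0$ that satisfy (3). Our algorithm stays in $\mathcal K$.

### 3.2 PROBABILISTIC STRUCTURE

We use the following constants, none of which depends on $n$:
$$\rho=\frac2\varepsilon,\qquad B=\frac{6C\ln m}{\varepsilon^2},\qquad\beta=4mCB,\qquad\eta_0=\frac1{64\beta^2}.$$
Given $\lambda$ and an integer $k\ge1$, call player $i$ *heavy* if $\Lambda_i>4CB\rho^k$, and *light* otherwise. Encode the actions of the light players by the vector $x$ with $x_{i,b}=\mathbf 1\{a_i=b\}$.

**Proposition 2 (Few Strong Directions)** *Let the game be $(C,\eta)$-diffuse with $\eta\le\eta_0\rho^{-k}$, and let $\lambda\in\mathcal K$. Then at most $n\eta^{2k}$ players are heavy. Conditioned on their actions, $P_\lambda$ is proportional to*
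$$\exp\big(\langle h,x\rangle+\tfrac12x^\top Jx\big),$$
*where $J$ is symmetric, $\|J\|\le\beta$, and at most $512\beta^4$ eigenvalues of $J$ lie outside $[-\frac14,\frac14]$.*

### 3.3 COMPUTATION

Our main result is the following theorem.

**Theorem 1 (Maxent CE Computation)** *For $\delta\in(0,1)$, the gradient algorithm of Section 4.1 returns $\bar\lambda$ with $\mathbb E\,\mathrm{KL}(P^*\|P_{\bar\lambda})\le\delta^2$ and implements $P^*$ to accuracy $\delta$.*

*(a) In every game it uses $\mathrm{poly}(n,m,1/\varepsilon,1/\delta)$ rounds, each requiring one approximate sample from some $P_\lambda$ with $\lambda\in\mathcal K$.*

*(b) In a $(C,\eta)$-diffuse polymatrix game, for any integer $k\ge1$ with $\eta\le\eta_0\rho^{-k}$, its total running time, including all sampling, is*
$$m^{O(n\eta^{2k})}\cdot n^{\mathrm{poly}(mC/\varepsilon)}\cdot\delta^{-O(1)}.$$

For $\eta=0$, the choice $k=1$ removes the first factor. For small $\eta>0$, take $k=\lfloor\ln(\eta_0/\eta)/\ln\rho\rfloor$. With $\varepsilon,m,C$ fixed and $\eta\to0$, this gives
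$$n\eta^{2k}=n\exp\Big(-(2-o(1))\frac{\ln^2(1/\eta)}{\ln(2/\varepsilon)}\Big).\tag{4}$$
Thus on Ramanujan graphs of large constant degree $D$, the exponent is $nD^{-\Omega(\log D)}$. If $\eta=\exp(-\sqrt{\kappa\ln n})$ and $2\kappa>\ln(2/\varepsilon)$, then (4) is less than $1$ for large $n$, which gives the following.

**Corollary 1 (Polynomial Time)** *Fix $\varepsilon,m,C$ and $\kappa>\frac12\ln\frac2\varepsilon$. On $(C,\exp(-\sqrt{\kappa\ln n}))$-diffuse polymatrix games, the guarantees of Theorem 1 are achieved in time polynomial in $n$ and $1/\delta$.*

This covers all regular graphs of linear degree. It also covers non-bipartite Ramanujan graphs of degree at least $\exp(c\sqrt{\ln n})$, for any constant $c>\sqrt{2\ln(2/\varepsilon)}$.

**Theorem 2 (Hardness)** *There are absolute constants $\varepsilon_0,\delta_0>0$ such that the following holds for each fixed $\varepsilon\le\varepsilon_0$. Consider implementing $P^*$ to accuracy $\delta_0$ in two-action normalized polymatrix games with $\|W\|\le\eta$. These games are $(1,\eta)$-diffuse.*

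*(a) If $\eta=\exp(-\sqrt{\kappa\ln n})$ for a constant $0<\kappa<\frac12\ln\frac1{64\varepsilon}$, there is no randomized polynomial-time algorithm unless NP = RP.*

*(b) Suppose bounded-degree gap 3-coloring (Section 5) requires randomized time $2^{\Omega(v)}$ on $v$ vertices. Then for each fixed $\eta\in(0,\varepsilon]$ the problem requires time $2^{\Omega(s)}$, where*
$$s=n\exp\Big(-(2+o(1))\frac{\ln^2(1/\eta)}{\ln(1/(64\varepsilon))}\Big)$$
*and the $o(1)$ term tends to zero with $\eta$.*

The two thresholds for $\kappa$ differ by less than $2.5$, and both grow like $\frac12\ln(1/\varepsilon)$.

We now compare these results with earlier work. Some CE of any polymatrix game can be found in polynomial time, while optimizing over the CE is NP-hard in general [Papadimitriou and Roughgarden, 2008]. Optimization is tractable for graphical games on trees or of bounded tree-width [Kakade et al., 2003, Papadimitriou and Roughgarden, 2008] and for tree polymatrix games [Jiang and Leyton-Brown, 2011]. Singh and Vishnoi [2014] and Straszak and Vishnoi [2019] reduce entropy maximization to counting. Recent convergence rates for scaling and gradient methods [Wang, 2026, Sakabe, 2026] likewise assume that the gradient can be evaluated. Given Proposition 1, part (a) of Theorem 1 is a routine stochastic gradient bound. Our contribution is part (b), which needs no inference oracle, together with Theorem 2.

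For Ising models on dense graphs and graphs of low threshold rank, Risteski [2016] approximates $\ln Z$ up to a small multiple of $n$; see also Jain et al. [2019]. An error of that size gives no control in total variation.

The closest work is that of Koehler, Lee and Risteski [2022], who sample from Ising models with few large eigenvalues. Section 4.4 follows their strategy of tilting along those eigenvectors, with a short proof that works for any number of actions. Their result does not by itself apply to games, because the couplings of $P^*$ depend on unknown multipliers. Theorem 2 shows that this obstacle is real: the problem is hard even when $\|W\|\to0$. To our knowledge, Corollary 1 is the first polynomial-time total variation guarantee for the Maxent CE with arbitrary payoff tables on networks of linear tree-width.

## 4 COMPUTING MAXENT CE

### 4.1 ALGORITHM

Set
$$r=\frac{n\ln m}{\varepsilon},\qquad T=\Big\lceil\frac{36m^2r^2n}{\delta^4}\Big\rceil,\qquad\alpha=\frac r{3m\sqrt{nT}},\qquad\gamma=\frac{\delta^2}{16r}.$$
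Start from $\lambda^1=0$. In round $t=1,\dots,T$, draw $a^t$ from a distribution within total variation $\gamma$ of $P_{\lambda^t}$, and set
$$\lambda^{t+1}=\mathrm{proj}_{\mathcal K}\big(\lambda^t+\alpha\,(G(a^t)-\varepsilon\mathbf 1)\big).$$
Return the average $\bar\lambda$ of $\lambda^1,\dots,\lambda^T$, together with one $\gamma$-accurate sample from $P_{\bar\lambda}$. Section 4.4 explains how to draw the samples in a diffuse game.

### 4.2 CONVERGENCE

**Proof of Proposition 1.** Apply (2) to an exact CE $P$. We have $R(P)\le0$ and $\langle\lambda^*,R(P^*)\rangle=\varepsilon\|\lambda^*\|_1$. Hence $\varepsilon\|\lambda^*\|_1\le H(P^*)\le n\ln m$.

Now fix $i$. Draw $a$ from $P^*$, replace $a_i$ by a best response to $a_{-i}$, and let $P$ be the resulting law. The marginal of $a_{-i}$ is unchanged, so $H(P)\ge H(P^*)-\ln m$. Player $i$ has no positive regret under $P$, so its coordinates contribute at most $-\varepsilon\Lambda_i$ to the inner product in (2). For $j\ne i$, each $G_{j,b,b'}(a)$ changes by at most $2W_{ji}$, so the coordinates of player $j$ contribute at most $2W_{ji}\Lambda_j$. Substituting in (2) gives the second inequality. ∎

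**Proof of the accuracy guarantee and Theorem 1(a).** We use the standard argument of Nemirovski et al. [2009]. The function $f$ is convex, with gradient $\varepsilon\mathbf 1-R(P_\lambda)$. Since $\lambda^*\in\mathcal K$ and $|G(a)-\varepsilon\mathbf 1|^2\le9nm^2$,
$$|\lambda^{t+1}-\lambda^*|^2\le|\lambda^t-\lambda^*|^2-2\alpha\langle\varepsilon\mathbf 1-G(a^t),\lambda^t-\lambda^*\rangle+9\alpha^2nm^2 .$$
The sampling error biases each coordinate of $G(a^t)$ by at most $4\gamma$, and $\|\lambda^t-\lambda^*\|_1\le2r$. So the conditional expectation of the inner product is at least $f(\lambda^t)-f(\lambda^*)-8\gamma r$. Summing over $t$, and using $|\lambda^*|\le r$ and convexity, we get
$$\mathbb E f(\bar\lambda)-f(\lambda^*)\le\frac{r^2}{2\alpha T}+\frac{9\alpha nm^2}2+8\gamma r\le\delta^2 .$$
By (1), $\mathbb E\,\mathrm{KL}(P^*\|P_{\bar\lambda})\le\delta^2$. By Pinsker's inequality, the law of the final sample is within $\delta/\sqrt2+\gamma\le\delta$ of $P^*$. ∎

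### 4.3 STRUCTURE OF THE ITERATES

We prove Proposition 2 in four steps. Note that $\eta\le\eta_0\le\varepsilon/4$.

**Step 1: prices are bounded in mean square.** By (3), every entry of $L\Lambda$ has absolute value at most $C\varepsilon^{-1}\ln m$. Also $0\le\varepsilon\Lambda\le(\ln m)\mathbf 1+2W\Lambda$ entrywise. Taking norms,
$$\varepsilon|\Lambda|\le\sqrt n\,(1+2C/\varepsilon)\ln m+2\eta|\Lambda| .$$
Therefore $|\Lambda|\le B\sqrt n$.

**Step 2: few players are heavy.** We iterate the inequality $\Lambda\le\varepsilon^{-1}(\ln m)\mathbf 1+\rho W\Lambda$. Since $W$ is nonnegative, $W\mathbf 1\le\mathbf 1$ and $\rho\ge2$, this gives
$$\Lambda\le\rho^k\big(B\mathbf 1+W^k\Lambda\big).$$
By telescoping,
$$W^k=E^k+\sum_{j=0}^{k-1}W^jLE^{k-1-j}.$$
For every vector $v$ we have $\|W^jLv\|_\infty\le\|Lv\|_\infty\le C|v|/\sqrt n$. So the sum, applied to $\Lambda$, has entries at most $CB(1+\eta+\eta^2+\cdots)\le2CB$.

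Next, $|E^k\Lambda|^2\le\eta^{2k}B^2n$, so at most $n\eta^{2k}$ entries of $E^k\Lambda$ exceed $B$. Every other player has $\Lambda_i\le\rho^k(2B+2CB)\le4CB\rho^k$ and is light.

**Step 3: the couplings.** The exponent $-\langle\lambda,G(a)\rangle$ is a sum of single-player terms and of the pair terms
$$\psi_{ij}(a_i,a_j)=-W_{ij}\sum_{b'\ne a_i}\lambda_{i,a_i,b'}\big(M_{ij}(b',a_j)-M_{ij}(a_i,a_j)\big).$$
These satisfy $|\psi_{ij}|\le\Lambda_iW_{ij}$. Fixing the heavy actions gives the stated form, where $J_{(i,b),(j,c)}=\psi_{ij}(b,c)+\psi_{ji}(c,b)$ for light $i\ne j$, and the diagonal blocks of $J$ are zero.

Thus $J$ is dominated entrywise in absolute value by the nonnegative matrix
$$N_{(i,b),(j,c)}=(\Lambda_i+\Lambda_j)W_{ij}.$$
Split $N=N_L+N_E$ according to $W=L+E$. Repeating each row and column at most $m$ times multiplies either matrix norm by at most $m$. Step 1 and the definition of a light player therefore give
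$$\|N_L\|_F\le2mCB=\frac\beta2,\qquad\|N_E\|\le2m\cdot4CB\rho^k\cdot\eta\le\frac1{32\beta}.$$
In particular $\|J\|\le\|N\|\le\beta$.

**Step 4: counting eigenvalues.** This step is a version of the local-to-global argument of Barak et al. [2011]. A comparison of this kind for label-extended graphs appears in Anderson et al. [2025].

Let $\Pi$ be the projector onto the eigenvectors of $J$ with eigenvalue above $\frac14$, and let $d$ be its rank. For indices $p,q$ put $v_p=\sqrt{\Pi_{pp}}$ and $Y_{pq}=\Pi_{pq}^2/(v_pv_q)$, with $Y_{pq}=0$ if $v_pv_q=0$. Then $|v|^2=d$. By the Schur product theorem $Y$ is positive semidefinite, and its trace is $d$. Since $0\le Y_{pq}\le|\Pi_{pq}|$, we also have $\|Y\|_F\le\sqrt d$.

Now $d/4\le\langle J,\Pi\rangle\le\sum_{p,q}N_{pq}|\Pi_{pq}|$. By Cauchy–Schwarz,
$$\frac{d^2}{16}\le(v^\top Nv)\,\langle N,Y\rangle\le\beta d\Big(\frac{\beta\sqrt d}2+\frac d{32\beta}\Big).$$
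Hence $d\le256\beta^4$. The same argument applies to $-J$. ∎

### 4.4 DRAWING THE SAMPLES

We use two published facts. Let $V:\mathbb R^\ell\to\mathbb R$ satisfy $\frac12I\preceq\nabla^2V\preceq I$ and $|\nabla V(0)|\le\sqrt\ell$, and consider the density proportional to $e^{-V}$.

- Given $V$ and $\nabla V$, in time $\mathrm{poly}(\ell,1/\xi)$ one can sample from this density within total variation $\xi$. In the same time one can estimate $\int e^{-V}$ within a factor $e^{\pm\xi}$, with probability at least $1-\xi$ [Lovász and Vempala, 2006, Ge et al., 2020].
- Under this density, $\mathrm{Var}\,\phi\le2\,\mathbb E|\nabla\phi|^2$ for every smooth $\phi$ [Brascamp and Lieb, 1976].

Fix $\lambda\in\mathcal K$ and the heavy actions, and let $\mu$ be the conditional law in Proposition 2. Write $J=J_0+U\Sigma U^\top$. Here $\|J_0\|\le\frac14$, the matrix $U$ has $d\le512\beta^4$ orthonormal columns, and $\Sigma$ is diagonal with $\|\Sigma\|\le\beta$.

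Put $J_1=J_0+\frac14I$, so that $0\preceq J_1\preceq\frac12I$. Because $|x|^2$ is constant, replacing $J_0$ by $J_1$ does not change $\mu$. For $\theta\in\mathbb R^d$ define
$$Q_\theta(x)\propto\exp\big(\langle h+U\theta,x\rangle+\tfrac12x^\top J_1x\big).$$

**Lemma 1** *Each $Q_\theta$ can be sampled, and its normalizing constant estimated, to accuracy $\xi$ in the above sense in time $\mathrm{poly}(n,m,1/\xi)$. Moreover $\mathrm{Cov}_{Q_\theta}(x)\preceq2I$.*

*Proof.* We use the Gaussian decomposition of Bauerschmidt and Bodineau [2019]. Give $(x,y)$ the joint weight
$$\exp\big(\langle h+U\theta+J_1^{1/2}y,\,x\rangle-|y|^2/2\big).$$
Integrating out $y$ gives the weight of $Q_\theta$ times a known constant. Given $y$, the players are independent, and $0\preceq\mathrm{Cov}(x|y)\preceq I$. Summing out $x$ gives $e^{-V(y)}$, where $V$ is explicit and
$$\nabla^2V=I-J_1^{1/2}\,\mathrm{Cov}(x|y)\,J_1^{1/2},\qquad\nabla V(0)=-J_1^{1/2}\,\mathbb E[x\,|\,y=0].$$
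Both facts apply. We sample $y$ and then $x$, and we estimate $\int e^{-V}$.

For a unit vector $v$, the function $y\mapsto\langle v,\mathbb E[x|y]\rangle$ has gradient $J_1^{1/2}\mathrm{Cov}(x|y)v$, whose squared norm is at most $\frac12$. Its variance is therefore at most $1$. The law of total variance gives $\mathrm{Var}\langle v,x\rangle\le2$. ∎

Let $\Theta$ be a cubic grid that has a point within distance $1/(2\sqrt n)$ of every $\theta$ with $|\theta|\le3\beta\sqrt n$. We can take $|\Theta|=O(\beta n\sqrt d)^d$, or a single point if $d=0$.

**Lemma 2** *For every $x$, we have $\mu(x)\le e^{\beta d+1}\max_{\theta\in\Theta}Q_\theta(x)$.*

*Proof.* Let $\varphi(z)=\frac12z^\top\Sigma z$, and put
$$A(\theta)=\ln\mathbb E_{Q_0}e^{\langle\theta,U^\top x\rangle},\qquad F=\ln\mathbb E_{Q_0}e^{\varphi(U^\top x)}.$$
Fix $x$ and let $z=U^\top x$. Then $\mu(x)=Q_0(x)e^{\varphi(z)-F}$ and $Q_\theta(x)=Q_0(x)e^{\langle\theta,z\rangle-A(\theta)}$.

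Let $\theta$ maximize the strongly concave function $\langle\theta,z\rangle-A(\theta)-|\theta-\Sigma z|^2/(2\beta)$. Let $\bar z=\nabla A(\theta)$, which is the mean of $U^\top x$ under $Q_\theta$. Optimality gives
$$\theta-\Sigma z=\beta(z-\bar z).\tag{5}$$
Since $|z|,|\bar z|\le\sqrt n$, it follows that $|\theta|\le3\beta\sqrt n$.

Change measure to $Q_\theta$ in the definition of $F$ and apply Jensen's inequality. By Lemma 1, the mean of $\varphi$ under $Q_\theta$ is at least $\varphi(\bar z)-\beta d$. Hence
$$F\ge A(\theta)+\varphi(\bar z)-\langle\theta,\bar z\rangle-\beta d .$$
By $\|\Sigma\|\le\beta$ and (5),
$$\varphi(\bar z)-\varphi(z)-\langle\theta,\bar z-z\rangle\ge\langle\Sigma z-\theta,\bar z-z\rangle-\tfrac\beta2|\bar z-z|^2=\tfrac\beta2|\bar z-z|^2\ge0 .$$
Together these give $\varphi(z)-F\le\langle\theta,z\rangle-A(\theta)+\beta d$, that is, $\mu(x)\le e^{\beta d}Q_\theta(x)$.

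Finally, $\ln Q_\theta(x)$ is $2\sqrt n$-Lipschitz in $\theta$. Moving to the nearest grid point therefore loses a factor of at most $e$. ∎

**Proof of Theorem 1(b).** Let $\mathcal I$ be the set of pairs consisting of a joint action of the heavy players and a point $\theta\in\Theta$. Each pair defines a distribution on joint actions: the heavy players play as specified, and the light players follow the corresponding $Q_\theta$. Let $q$ be the uniform mixture of these distributions. A joint probability is at most the corresponding conditional probability, so Lemma 2 gives
$$P_\lambda\le e^{\beta d+1}|\mathcal I|\,q\quad\text{pointwise.}$$

Estimate all $|\mathcal I|$ normalizing constants to accuracy $\xi\le\frac14$. All the estimates succeed except with probability $|\mathcal I|\xi$; condition on their values. Divide each unnormalized component by its estimate, and let $\hat q$ be the distribution proportional to the sum.

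We can evaluate $\hat q$ up to a common factor. Its mixture weights are within $e^{\pm2\xi}$ of uniform, so $P_\lambda\le S\hat q$ with $S=2e^{\beta d+1}|\mathcal I|$. We can also sample $\hat q$ within total variation $O(\xi)$, by choosing a uniform index and applying Lemma 1.

Run the independence Metropolis chain with target $P_\lambda$ and proposal $\hat q$ [Mengersen and Tweedie, 1996]. It needs only ratios of probabilities. Its probability of moving from $a$ to $a'$ is at least
$$P_\lambda(a')\min\Big\{\frac{\hat q(a')}{P_\lambda(a')},\frac{\hat q(a)}{P_\lambda(a)}\Big\}\ge\frac{P_\lambda(a')}S .$$
After $T'=\lceil S\ln(2/\gamma)\rceil$ steps it is therefore within $\gamma/2$ of $P_\lambda$. Take $\xi$ to be a sufficiently small constant times $\gamma/T'$. Failed estimates and inexact proposals then add at most $\gamma/2$ to the error.

The time per sample is polynomial in $n$, $m$, $S$ and $1/\gamma$. By Proposition 2, $S\le m^{n\eta^{2k}}n^{\mathrm{poly}(mC/\varepsilon)}$. Multiplying by the $T+1$ samples proves the claim. ∎

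## 5 THE LIMIT OF TRACTABILITY

We now prove Theorem 2, starting from *bounded-degree gap 3-coloring*. There are constants $\Delta_0$ and $c_0>0$ for which the following problem is NP-hard [Petrank, 1994, Bogdanov et al., 2002]. Given a graph with $v$ vertices and degree at most $\Delta_0$, decide whether it is 3-colorable or every 3-coloring has at least $c_0v$ monochromatic edges.

Let $\Gamma$ be the Cartesian product of this graph with a triangle. It has $s=3v$ vertices and degree at most $\Delta=\Delta_0+2$.

- In the first case $\Gamma$ is 3-colorable. If $\chi$ colors the original graph, give $(u,b)$ the color $b-\chi(u)\bmod 3$.
- In the second case every independent set of $\Gamma$ has size at most $(\frac13-c)s$, where $c=c_0/(3\Delta_0)$. Indeed, an independent set of size $v-t$ properly colors all but $t$ original vertices, so $\Delta_0t\ge c_0v$.

Choose $\varepsilon_0<\frac1{64}$ with $(1+3\Delta)\varepsilon_0\le c/2$, and put $\delta_0=c/4$.

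**The game.** Let $0<\eta\le\varepsilon\le\varepsilon_0$, and set
$$D=\Big\lceil\frac4{\eta^2}\Big\rceil,\qquad k=\Big\lceil\frac{\ln(2/\eta)}{\ln(1/(64\varepsilon))}\Big\rceil,\qquad w=\frac1{2D},\qquad\omega=\frac\eta{2\Delta}.$$
Make each vertex of $\Gamma$ the root of a complete $D$-ary tree of depth $k$. Every node is a player with actions $\{0,1\}$, so there are at most $2D^ks$ players. Action $1$ costs player $i$ an amount $c_i(a)$ more than action $0$, where
$$c_i(a)=\begin{cases}3\varepsilon+\omega\sum_{j\sim i\text{ in }\Gamma}a_j&\text{if } i\text{ is a root},\\ 3\varepsilon+w\,(1-a_{\mathrm{parent}(i)})&\text{otherwise.}\end{cases}$$

This is a normalized polymatrix game with weight $w$ on tree edges and $\omega$ on edges of $\Gamma$. Its tables are $1-3\varepsilon a_i$, $1-a_ia_j$ and $1-a_i(1-a_j)$, and a parent's table toward a child is zero. The adjacency matrix of the forest has norm at most $2\sqrt D$. Hence $\|W\|\le2w\sqrt D+\Delta\omega\le\eta$.

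Deviating from $0$ to $1$ never gains, so those constraints are slack. The remaining constraints are $\mathbb E[a_ic_i]\le\varepsilon$, and
$$P^*(a)\propto\exp\Big(-\sum_i\lambda_ia_ic_i(a)\Big),\qquad\lambda_i\ge0 .$$
In particular, $p_i:=P^*(a_i=1)\le\frac13$ for every $i$.

**Amplification.** Summing out the proper descendants of $i$ leaves a factor proportional to $e^{V_ia_i}$, with $V_i=0$ at the leaves. Let $\sigma(u)=e^u/(1+e^u)$ and $u_j=V_j-3\varepsilon\lambda_j$. Then
$$V_i=\sum_{j\text{ child of }i}\ln\frac{1+e^{u_j}}{1+e^{u_j-w\lambda_j}}=\sum_{j\text{ child of }i}\int_0^{w\lambda_j}\sigma(u_j-t)\,dt\ \ge0.$$

A non-root $j$ plays $1$ with probability $\sigma(u_j)$ if its parent plays $1$, and with probability $\sigma(u_j-w\lambda_j)$ otherwise. So $\sigma(u_j-w\lambda_j)\le p_j\le\frac13$, which means $u_j-w\lambda_j\le-\ln 2$. Since $w\le\varepsilon$, we obtain
$$\lambda_j\ge\frac{V_j+\ln2}{4\varepsilon}>0 .$$
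The constraint of $j$ is therefore tight. As $c_j\le4\varepsilon$, this gives $\sigma(u_j)\ge p_j\ge\frac14$.

Using $\sigma(u-t)\ge e^{-t}\sigma(u)$, the integral for child $j$ is at least $\frac14(1-e^{-w\lambda_j})\ge\frac18\min\{1,w\lambda_j\}$. Summing over the $D$ children,
$$V_i\ge\min\Big\{\frac D8,\ \frac{\ln 2+\min_{j\text{ child of }i}V_j}{64\varepsilon}\Big\}.$$
By induction on the height, every root has
$$V_i\ge\min\{D/8,\ \tfrac12(64\varepsilon)^{-k}\}\ge1/\eta.\tag{6}$$

**The roots.** Under $P^*$, the law $\pi$ of the roots is proportional to $\exp\sum_i(V_ia_i-\lambda_ia_ic_i)$, where the sum is over roots. It therefore maximizes
$$H(\pi')+\sum_i\mathbb E_{\pi'}[V_ia_i-\lambda_ia_ic_i]$$
over all laws $\pi'$ on the roots.

Suppose $\Gamma$ is 3-colorable. Let $\pi'$ pick one of the three color classes uniformly and have exactly that class play $1$. Then $\mathbb E_{\pi'}a_i=\frac13$ and $\mathbb E_{\pi'}[a_ic_i]=\varepsilon$. By complementary slackness, the terms involving $\lambda_i$ are equal under $\pi$ and $\pi'$. Hence
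$$\sum_iV_i\big(\tfrac13-p_i\big)\le H(\pi)\le s .$$
Each term is nonnegative, so (6) gives $\sum_i(\frac13-p_i)\le\eta s$.

Let $X$ be the set of roots that play $1$, and let $e(X)$ count the edges of $\Gamma$ inside $X$. Adding the constraints of the roots gives
$$2\omega\,\mathbb E\,e(X)\le3\varepsilon\sum_i\big(\tfrac13-p_i\big)\le3\varepsilon\eta s .$$
So $\mathbb E\,e(X)\le3\varepsilon\Delta s$. The statistic $\tau=\max\{0,|X|-e(X)\}/s$ lies in $[0,1]$, and its mean is at least $\frac13-\eta-3\varepsilon\Delta\ge\frac13-\frac c2$. It therefore exceeds $\frac13-c$ with probability at least $c/2$ under $P^*$. Under a $\delta_0$-accurate implementation, it does so with probability at least $c/4$.

In the other case $\tau$ never exceeds $\frac13-c$, because deleting one endpoint of each edge inside $X$ leaves an independent set. A constant number of samples thus decides gap 3-coloring with one-sided error.

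**The size of the game.** For fixed $\varepsilon$ and $\eta\to0$,
$$\ln(2D^k)=(2+o(1))\frac{\ln^2(1/\eta)}{\ln(1/(64\varepsilon))}.$$
Since $n\le 2D^ks$, this proves part (b).

For part (a), the assumption on $\kappa$ gives $2D^k\le n^{1-\zeta}$ for some constant $\zeta>0$ and all large $n$. Take $n=\lceil s^{1/\zeta}\rceil$, and pad the game to $n$ players with isolated players of constant payoff. Padding does not change the law of the other players, and the reduction takes polynomial time. ∎

## 6 DISCUSSION

**A learning-dynamics view.** When $W_{ij}\le C/n$, Proposition 1 bounds every optimal price by $B$. We may then replace $\mathcal K$ by the product set $\{\lambda\ge0:\Lambda_i\le B\text{ for all }i\}$. The conclusions of Steps 1 and 2 are immediate on this set, and Section 4.2 applies with $r=nB$. Each player now updates and projects its own multipliers, using only its own payoff gains at the sampled joint action. As in the negotiation scheme of Ortiz et al. [2007], the mediator needs only the factor of $P_\lambda$ that each player suggests.

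**On the role of the slack.** Dividing the payoffs in Section 5 by $n$ gives a $(1,0)$-diffuse game whose Maxent CE with slack $\varepsilon/n$ is the same distribution. So even in dense games, the time to implement $P^*$ cannot be polynomial in both $n$ and $1/\varepsilon$ unless NP = RP. Our exponent of $n$ is a large polynomial in $mC/\varepsilon$, and we do not know whether it can be made an absolute constant. Theorem 2 concerns drawing recommendations. It makes no claim about computing the parameters alone.

**Conclusions.** For fixed slack and a fixed number of actions, a gradient algorithm computes and implements the Maxent CE of sufficiently diffuse polymatrix games in polynomial time, whatever their tree-width. The limit is set by how fast prices can grow along the network. Assuming NP ≠ RP, it lies at $\ln^2(1/\eta)=(\frac12\ln\frac1\varepsilon+O(1))\ln n$ for small fixed $\varepsilon$. Extending the analysis to interactions among more than two players remains open.
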